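\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cone}{\mathcal{S}_+}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Direct Proof of the Unified Regret Bound\\ for Adaptive Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, from the definitions, of the regret bound of Gupta,
Koren and Singer for the AdaReg meta-algorithm. Each round of AdaReg solves two
minimization problems, one for a preconditioner and one for a projection. We
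compare each minimizer with a single explicit competitor and obtain a one-round
inequality whose sum is the theorem. The proof covers every potential and every
family of preconditioners. It needs no mirror descent analysis, no first-order
optimality condition and no auxiliary online problem over matrices.
\end{abstract}

\section{Introduction}

Online Convex Optimization \citep{zinkevich,hazanbook} is a repeated game on a
convex set $\cX\subseteq\R^d$. In round $t$ a learner commits to $x_t\in\cX$,
pays $f_t(x_t)$ for a convex loss $f_t$ chosen by an adversary, and observes a
gradient $g_t$ of $f_t$ at $x_t$. Its regret against $x^\star\in\cX$ is
\[
R_T(x^\star)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x^\star).
\]

Adaptive methods multiply $g_t$ by a matrix learned from the gradients before
taking a step. The main examples are AdaGrad \citep{duchi,mcmahanstreeter} and
Online Newton Step \citep{hak}. \citet{gks} showed that both are instances of one
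meta-algorithm, AdaReg, and derived their guarantees from one regret bound,
Theorem~1 of that paper.

Their proof has two parts. The first recasts the update as mirror descent and
bounds the regret of that method. The second treats the preconditioners as the
plays of another online algorithm and applies the
Follow-the-Leader/Be-the-Leader (FTL-BTL) lemma of \citet{kv}. The later
treatments known to us keep this design. \citet{xie} restate the bound and
explain it by the same two steps, and \citet{kovalev} also controls the gradient
terms through FTL-BTL. For particular algorithms there is a quicker version of
the first part, which expands a square and invokes the Pythagorean inequality
for projections; see \citet{zinkevich}, \citet{hak} and
\citet[Section~5.6]{hazanbook}. That inequality is in turn usually derived from
the first-order optimality condition of the projection.

In this paper we prove the bound by making two comparisons in each round. The
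projected point is compared with its image under inversion in a sphere centered
at $x^\star$. The previous preconditioner is compared with the current one. The
complete argument consists of the two proofs in Section~\ref{sec:main}, each
with one displayed calculation, and it relies on no cited result.

The ingredients have precedents. The expansion of the square is
Zinkevich's. The comparison of consecutive minimizers is the inequality that
drives the induction of \citet{kv}, and telescoping optimal values is familiar
from the analysis of follow-the-regularized-leader \citep{mcmahan,orabona}. The
statement of Lemma~\ref{lem:nearest} is classical, and so is the similarity of
triangles under inversion with which we prove it \citep[Chapter~5]{coxeter}. We
have not seen inversion used for this purpose, but claim no priority for so
elementary an observation. Our contribution is the shorter proof that these
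ingredients give.

\paragraph{Notation.}
We keep the symbols of \citet{gks}. Thus $\cone$ is the set of symmetric positive
definite $d\times d$ matrices and $A\bullet B=\Tr(A\tr B)$. For $H\in\cone$ we put
$\norm{x}_{H^*}^2=x\tr H^{-1}x$, and $\Pi_\cX^{H^*}(y)$ is the point of $\cX$
nearest to $y$ in this norm. Subgradients may replace gradients throughout, since
all we ask of $g_t$ is that $f_t(x_t)-f_t(x)\le g_t\cdot(x_t-x)$ for $x\in\cX$.

\section{Adaptive Regularization by Direct Comparison}\label{sec:main}

AdaReg is shown in the box below. The set $\cH$ and the potential $\Phi$ are
arbitrary. We assume only that the minimizers and projections named in the
algorithm exist, as they must for it to be defined. Ties may be broken in any way.

\begin{center}
\setlength{\fboxsep}{7pt}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{AdaReg} \citep{gks}.\\[3pt]
\textbf{Input:} $\cH\subseteq\cone$, \ $\Phi:\cH\to\R$, \ $x_1\in\cX$, \ $G_0\succeq0$.\\[3pt]
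Choose $H_0\in\argmin_{H\in\cH}\{G_0\bullet H+\Phi(H)\}$. For $t=1,\dots,T$:\\[3pt]
\hspace*{1em}(1) Play $x_t$, observe $g_t$, and set $G_t=G_{t-1}+g_tg_t\tr$.\\[3pt]
\hspace*{1em}(2) Choose $H_t\in\argmin_{H\in\cH}\{G_t\bullet H+\Phi(H)\}$.\\[3pt]
\hspace*{1em}(3) Move to $x_{t+1}=\Pi_\cX^{H_t^*}(x_t-H_tg_t)$.
\end{minipage}}
\end{center}

\begin{theorem}[\citealp{gks}]\label{thm:main}
For every $x^\star\in\cX$, the iterates of AdaReg satisfy
\[
R_T(x^\star)\le
\frac12\min_{H\in\cH}\big\{G_T\bullet H+\Phi(H)-\Phi(H_0)\big\}
+\frac12\sum_{t=1}^T\Delta_t(x^\star),
\]
where $\Delta_t(x^\star)=\norm{x_t-x^\star}_{H_t^*}^2-\norm{x_{t+1}-x^\star}_{H_t^*}^2$.
\end{theorem}

We will charge each round to the increase in the optimal value
\[
V_t=\min_{H\in\cH}\{G_t\bullet H+\Phi(H)\}=G_t\bullet H_t+\Phi(H_t).
\]
In this notation the first term of the bound is $\frac12(V_T-\Phi(H_0))$. We
begin with the comparison that handles the projection.

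\begin{lemma}\label{lem:nearest}
Let $|\cdot|$ be the norm of an inner product $\langle\cdot,\cdot\rangle$, let
$\cX$ be a convex set containing $0$, and let $p$ be a point of $\cX$ nearest to
$y$. Then $|p|\le|y|$.
\end{lemma}

\begin{proof}
Otherwise $p\ne y$ and $|y|^2=\lambda|p|^2$ for some $\lambda\in[0,1)$. Then
$\lambda p$ lies in $\cX$ and is nearer to $y$ than $p$ is, because
\[
|y-\lambda p|^2
=\lambda|p|^2-2\lambda\langle y,p\rangle+\lambda|y|^2
=\lambda|y-p|^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Place the origin at $x^\star$; a translation changes neither the gradients nor
either side of the bound. Fix $t$ and write $|x|^2=x\tr H_t^{-1}x$. Then
\begin{align*}
2\big(f_t(x_t)-f_t(0)\big)-\Delta_t(0)
&\le 2g_t\cdot x_t-|x_t|^2+|x_{t+1}|^2
 &&\text{(convexity)}\\
&\le 2g_t\cdot x_t-|x_t|^2+|x_t-H_tg_t|^2
 &&\text{(Lemma~\ref{lem:nearest})}\\
&= g_t\tr H_tg_t
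 &&\text{(expand the square)}\\
&= V_t-\big(G_{t-1}\bullet H_t+\Phi(H_t)\big)
 &&(G_t=G_{t-1}+g_tg_t\tr)\\
&\le V_t-V_{t-1}
 &&(H_t\in\cH).
\end{align*}
Sum over $t$. The right side becomes $V_T-V_0$, which is at most
$V_T-\Phi(H_0)$ because $G_0\bullet H_0=\Tr(H_0^{1/2}G_0H_0^{1/2})\ge0$.
\end{proof}

This completes the proof; nothing below is needed for it. Stopping before the
last estimate gives
\begin{equation}\label{eq:value}
R_T(x^\star)\le\frac12(V_T-V_0)+\frac12\sum_{t=1}^T\Delta_t(x^\star),
\end{equation}
a slightly sharper bound that is also implicit in the original proof.

\subsection{The two competitors}

For $y\ne0$, the point $\lambda p$ in Lemma~\ref{lem:nearest} is the inverse of $p$
in the sphere through $y$ centered at the origin. The triangles $(0,y,p)$ and
$(0,\lambda p,y)$ are similar with ratio $\sqrt\lambda$, which explains the
identity. A feasible point outside the sphere is therefore always beaten by its
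own inverse.

The second competitor appears in the last line of the calculation for the
theorem. The matrix $H_t$ was already available in round $t-1$, where it could
do no better than $H_{t-1}$. Its objective value has since risen by exactly
$g_t\tr H_tg_t$, so the optimal value has risen by at least that much.

\subsection{Comparison with earlier proofs}

To handle the update, \citet{gks} prove that the projection equals a proximal
step, take the first-order optimality condition of that step, apply a three-point
identity, and control a cross term by the inequalities of H\"older and Young.
Lemma~\ref{lem:nearest} and one expanded square replace all of this. To handle the
preconditioners, they prove FTL-BTL by induction, define auxiliary losses on
$\cH$, and translate the conclusion back. The last two lines of our calculation
replace these steps.

The shortest proof that we can assemble from the earlier analyses cited above
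combines the Pythagorean argument with FTL-BTL. Written out in full, it still
derives the variational inequality $\langle y-p,x-p\rangle\le0$ for $x\in\cX$ by a
derivative or a limit, deduces the distance inequality from it, and then proves
and instantiates FTL-BTL. Our proof gets the distance inequality from one
algebraic identity, and its only operation across rounds is the final sum.

Little remains to be removed, because the theorem contains both of the estimates
that we use. Take $T=1$, $\cH=\{H\}$, $G_0=\epsilon I$, and the linear loss with
gradient $H^{-1}(x_1-y)$. As $\epsilon\to0$, the theorem becomes
$\norm{\Pi_\cX^{H^*}(y)-x^\star}_{H^*}\le\norm{y-x^\star}_{H^*}$, which is
Lemma~\ref{lem:nearest}. Take instead linear losses and a domain so large that no
projection is active. The theorem then reads
$\sum_t g_t\tr H_tg_t\le V_T-\Phi(H_0)$. Any proof must therefore establish both facts.

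\section{Optimal Values $\Rightarrow$ AdaGrad}

We illustrate \eqref{eq:value} on the two full-matrix applications in
\citet{gks}, following their treatment of the terms $\Delta_t$. In this section
and the next, $\cH=\cone$, $G_0=\epsilon I$ with $\epsilon>0$, and $\cX$ has
Euclidean diameter at most $b$. Put $z_t=x_t-x^\star$. Regrouping the sum and
dropping its last, nonpositive, term gives
\begin{equation}\label{eq:abel}
\sum_{t=1}^T\Delta_t(x^\star)\le
z_1\tr H_0^{-1}z_1+\sum_{t=1}^T z_t\tr\big(H_t^{-1}-H_{t-1}^{-1}\big)z_t .
\end{equation}

AdaGrad has the potential $\Phi(H)=\eta^2\Tr(H^{-1})$ with $\eta>0$. Completing
the square in the Frobenius norm,
\[
G\bullet H+\Phi(H)=2\eta\Tr(G^{1/2})+\norm{H^{1/2}G^{1/2}-\eta H^{-1/2}}_F^2 ,
\]
so $H_t=\eta G_t^{-1/2}$ and $V_t=2\eta\Tr(G_t^{1/2})$. By the L\"owner--Heinz
theorem, $A\succeq B\succeq0$ implies $A^{1/2}\succeq B^{1/2}$. Hence each
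quadratic form in \eqref{eq:abel} has a positive semidefinite matrix, and is at
most $b^2$ times the trace of that matrix. The traces add up to
$\Tr(G_T^{1/2})/\eta$. With $\eta=b/\sqrt2$, inequality \eqref{eq:value} yields
\[
R_T(x^\star)\le\Big(\eta+\frac{b^2}{2\eta}\Big)\Tr(G_T^{1/2})
=\sqrt2\,b\,\Tr(G_T^{1/2}).
\]

\section{Optimal Values $\Rightarrow$ Online Newton Step}

Suppose that $\norm{g_t}_2\le\gamma$ and that, for some $\beta>0$, the losses
satisfy the curvature condition
$f_t(x_t)-f_t(x^\star)\le g_t\cdot z_t-\frac\beta2(g_t\cdot z_t)^2$. Take
$\Phi(H)=-\beta^{-1}\log\det H$. If $\mu_1,\dots,\mu_d$ are the eigenvalues of
$\beta G^{1/2}HG^{1/2}$, then
\[
G\bullet H+\Phi(H)=\frac1\beta\log\det(\beta G)+\frac1\beta\sum_{i=1}^d(\mu_i-\log\mu_i),
\]
which is smallest exactly when every $\mu_i$ equals $1$. Hence
$H_t=(\beta G_t)^{-1}$ and $V_T-V_0=\beta^{-1}\log\det(G_T/\epsilon)$.

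Apply \eqref{eq:value} to the linear losses $x\mapsto g_t\cdot x$, which produce
the same iterates. The right side of \eqref{eq:abel} is at most
$\beta\epsilon b^2+\beta\sum_t(g_t\cdot z_t)^2$, and the curvature terms cancel
this last sum. Since $G_T\preceq(\epsilon+\gamma^2T)I$, we obtain
\[
R_T(x^\star)\le\frac{\beta\epsilon b^2}{2}
+\frac{d}{2\beta}\log\Big(1+\frac{\gamma^2T}{\epsilon}\Big).
\]

\section{Brief Discussion}

Since Theorem~\ref{thm:main} is proved with no restriction on $\cH$ or $\Phi$, it
applies as before to the diagonal, isotropic and $p$-norm variants of
\citet{gks}. The proof also shows how little is required of the problem. It uses
convexity of the losses only through
$f_t(x_t)-f_t(x^\star)\le g_t\cdot(x_t-x^\star)$, and convexity of the domain only
to keep the segment from $x^\star$ to $x_{t+1}$ inside $\cX$. The same lines
therefore prove the bound whenever that inequality holds and $\cX$ is star-shaped
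about $x^\star$, for any choice of nearest points.

\end{document}
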